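# Temporal resolution of firing rate estimation from renewal spike trains: minimax limits and the role of the firing order

Claude

*Autonomous unpublished manuscript*

## Abstract

A firing rate can be read from the interspike intervals (ISIs) of single trials or from the spikes of many trials pooled together. We ask how accurately a time-varying rate can be estimated by any method. We consider $n$ independent, long, time-rescaled renewal trains with coefficient of variation $\sigma\le1$ and a regular ISI density, such as the gamma, inverse Gaussian or lognormal. For Hölder rates bounded above and below, we determine the minimax mean square error up to constants independent of $n$, $\sigma$ and the strength of the modulation. There are four regimes; in the third, the upper bound assumes $n\ge\sigma^{-3/2}$. In the second, the resolution stays at one ISI as trials are added, and the instantaneous-ISI estimator is optimal for smoothness up to one. In the third, the resolution is finer than one ISI and obeys a new power law. It is attained by recovering the neuron's internal time from the order in which the trials fire. There, linear kernel estimators and instantaneous-ISI estimators can lose an unbounded factor as $\sigma\to0$. For sufficiently large $n$, so can every estimator based on the pooled train.

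## 1. Introduction

Any use of a rate code depends on how quickly, and how accurately, changes of the rate can be followed. Two ways of reading the rate are in common use. One pools the trials and smooths the resulting train (Shimazaki and Shinomoto, 2010; Ahmadi et al., 2018). The other inverts individual ISIs. Knight (1972) observed that the two differ for regularly firing integrators: the ISIs do not respond to modulation at multiples of the firing frequency, whereas the population rate does.

Kostal and Kovacova (2025) derived simple estimators from the *instantaneous ISIs*, i.e., the intervals that contain the time of interest. These estimators do not pool the trials, and they take their time scale from the ISIs. Their efficiency was established for a constant rate, while time-varying rates were examined by simulation. Three questions remain. When is one ISI the right temporal resolution? Does pooling discard information about the rate? Can some other method do substantially better than both?

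The earlier theory known to us covers limiting cases. For Poisson trains and a rate of smoothness $\beta$, the optimal mean square error is of order $n^{-2\beta/(2\beta+1)}$ (Kutoyants, 1998; Reynaud-Bouret, 2003). For time-rescaled renewal trains, Koyama and Kostal (2014) expressed the Kullback–Leibler divergence through the Fisher information of the ISI density, for modulation that is weak and slow relative to the ISI. Nonparametric estimators for this model appear in reliability theory (Gámiz and Lindqvist, 2016). For noiseless integrators with band-limited input, several channels can resolve more than one can (Adam et al., 2020). None of these results gives the optimal error for a regular but noisy neuron at and below the scale of one ISI.

We determine this error under the assumptions of Section 2, apart from a range of small $n$ in one of four regimes (Theorem 1). We then bound what is lost by pooling, or by using only nearby ISIs (Theorem 2).

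The main construction uses the sequence of trial labels in the pooled train. The distribution of this sequence does not depend on the rate at all. It nevertheless reveals which local accumulations of spikes are accidental, so that they can be removed from the estimate. Event order was used for a different purpose, the reconstruction of a clock's waiting-time distribution, by Nurgalieva et al. (2024).

Section 2 describes the model and the tools. Section 3 states and proves the results, and Section 4 discusses their scope.

## 2. Methods

### 2.1. Spike trains as time-rescaled renewal processes

Let $Y>0$ have density $f$, mean 1 and standard deviation $\sigma=C_V\in(0,1]$. Let $N_1,\dots,N_n$ be independent stationary renewal processes on $\mathbb R$ with ISI density $f$ and points $\dots<U_{i,0}\le0<U_{i,1}<\dots$. We observe the spike times

$$S_{i,k}=\Lambda^{-1}(U_{i,k}),\qquad \Lambda(t)=\int_0^t\lambda(s)\,ds. \tag{1}$$

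This is the standard time-rescaled model (Berman, 1981; Barbieri et al., 2001), and $\lambda$ is its trial-averaged firing rate. We call $u=\Lambda(t)$ the operational time. Unless stated otherwise, the whole trains are available.

The unit of time is a typical ISI. For $\beta,L>0$ and $\ell=\lceil\beta\rceil-1$, let $\mathcal H$ be the class of rates with

$$\tfrac12\le\lambda\le2,\qquad |\lambda^{(\ell)}(t)-\lambda^{(\ell)}(s)|\le L|t-s|^{\beta-\ell}. \tag{2}$$

The risk of an estimator $\hat\lambda$ is $\sup_{\lambda\in\mathcal H}E(\hat\lambda-\lambda(0))^2$. Its infimum over all estimators, which may depend on $f$, $\beta$ and $L$, is the minimax risk $\mathcal R$.

### 2.2. Renewal ISI models

Put $\xi=(Y-1)/\sigma$. We use two conditions.

**(A1)** $E|\xi|^k\le M_k<\infty$ for every integer $k\ge1$.

**(A2)** $f=e^{-V}$ with $V\in C^2(0,\infty)$, and $E(\sigma YV'(Y))^4+Eq(Y)^2\le M_0$, where
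$$q(y)=\sigma^2y^2\sup_{y/2\le z\le3y/2}V''(z)_+ .$$

The usual models satisfy both, with constants independent of $\sigma\le1$.

- *Gamma, including Poisson firing.* The cumulants of $\xi$ of order $k\ge2$ are $(k-1)!\,\sigma^{k-2}$. Also $\sigma YV'(Y)=\xi+\sigma$ and $q\le4$.
- *Inverse Gaussian.* The cumulants are $(2k-3)!!\,\sigma^{k-2}$, and the negative moments of $Y$ are bounded. Also $\sigma YV'(Y)=3\sigma/2+\xi(1+1/Y)/2$ and $q(y)\le8/y$.
- *Lognormal.* Here $Y=\exp(sZ-s^2/2)$ with $Z$ standard normal and $s^2=\log(1+\sigma^2)$. Thus $|\xi|\le(1+|Z|)e^{|Z|}$, $YV'(Y)=1+Z/s$ and $q(y)\le C(1+|\log y|)$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$, the $M_k$ and the order of any moment being bounded. They never depend on $n$, $\sigma$ or $L$.

### 2.3. Moments of spike counts

For a single trial write $Y_k=U_{k+1}-U_k$ and $N(g)=\sum_kg(U_k)$. For $u<0$ set $N(0,u]=-N(u,0]$. We write $\|g\|$ for the norm in $L^2(\mathbb R)$, and $\|X\|_2=(EX^2)^{1/2}$ for random variables. Three standard facts are needed.

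First, $Y_k$ is independent of the past of the spike $U_k$, in the sense of Campbell's formula. Hence, if $Er(u,Y)=0$ for every $u$, cross terms vanish and

$$E\Big(\sum_kr(U_k,Y_k)\Big)^2=E\|r(\cdot,Y)\|^2. \tag{3}$$

Second, let $M$ be a simple stationary point process with intensity $\iota$ and Palm expectation $E^0$. Let $g$ be supported in an interval of length $R$. The inequality $2|g(x)g(y)|\le g(x)^2+g(y)^2$ and the symmetry of the second moment measure give

$$EM(g)^2\le\iota\|g\|^2\big(1+2E^0M(0,R]\big). \tag{4}$$

Third, let $F_{ii'}=F(N_i,N_{i'})$ have mean $m$. Put $F^{(1)}(N_1)=E(F_{12}\mid N_1)$ and $F^{(2)}(N_2)=E(F_{12}\mid N_2)$. The decomposition of Hoeffding (1948) gives

$$\frac{\sum_{i\ne i'}F_{ii'}}{n(n-1)}=m+\frac1n\sum_i\big(F^{(1)}(N_i)+F^{(2)}(N_i)-2m\big)+e,\qquad Ee^2\le\frac{4EF_{12}^2}{n^2}. \tag{5}$$

We also need renewal bounds that are uniform in $\sigma$. Let $\tau_r$ be the sum of $r$ independent copies of $Y$, and let $\mathcal U=\sum_{r\ge0}P(\tau_r\in\cdot)$.

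**Lemma 1.** *Assume (A1).*

*(a) $\mathcal U[x,x+1]\lesssim1$. Hence $EN(g)^2\lesssim\|g\|^2$ if $g$ is supported in an interval of length 2.*

*(b) $\mathcal U[x,x+\sigma]\lesssim(1+x)^{-1/2}$ for $0\le x\le1/\sigma$.*

*(c) If $j\ge0$ and $k\ge1$ are integers, $|x|\le1/2$ and $\sigma\sqrt{j+1}\le1$, then*
$$E|N(0,j+x]-j|^k\lesssim|x|+\sigma\sqrt{j+1}.$$

*Proof.* Rosenthal's inequality gives $E|\tau_r-r|^k\lesssim(\sigma^2r)^{k/2}$.

(a) The fourth moment gives $P(\tau_r\le1)\lesssim r^{-2}$, and $\mathcal U[x,x+1]\le\mathcal U[0,1]$. Now apply Eq. (4).

(b) At most five indices have $|r-x|\le2$. Each contributes $O((1+x)^{-1/2})$ by the Berry–Esseen theorem. The others contribute
$$\lesssim\sum_{|r-x|>2}\frac{\sigma^4r^2}{(r-x)^4}\lesssim\sigma^4(1+x^2)\lesssim\sigma^2\lesssim(1+x)^{-1/2}.$$

(c) By stationarity we may assume $y=j+x\ge0$. The variable $(N(0,y]-r)_+$ counts the spikes that lie in $(0,y]$ together with their $r$-th successor. Its mean is therefore $E(y-\tau_r)_+$. Subtracting $y-r$ gives $E(r-N(0,y])_+=E(\tau_r-y)_+$.

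With $Z=|N(0,y]-j|$ and an integer $d\ge0$, it follows that
$$E(Z-d)_+=E(y-\tau_{j+d})_++1_{\{d\le j\}}E(\tau_{j-d}-y)_+.$$
For $d=0$ this is at most $|x|+\sigma\sqrt j$. For $d\ge1$, Markov's inequality of order $2k+4$ bounds it by $O(\sigma\sqrt{j+1}\,d^{-k-1})$. Finally, $Z^k\le k\sum_{d\ge0}(d+1)^{k-1}(Z-d)_+$. ∎

### 2.4. Lower bounds on the risk

We use the two-point method (Tsybakov, 2009, Theorem 2.2). Suppose two rates in $\mathcal H$ differ by $a$ at time 0. The risk is then $\gtrsim a^2$ if the two laws of the data have Kullback–Leibler divergence $O(1)$, or Hellinger or total variation distance at most $1/2$.

Assouad's lemma (ibid., Theorem 2.12) treats laws indexed by binary strings. If changing one bit always gives divergence $O(1)$, then every procedure misidentifies, in expectation and for some string, a fixed fraction of the bits.

Finally, let a family of densities be positive and continuously differentiable in its parameter, with finite and continuous Fisher information. Then it is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). So is the family of laws of any statistic, and its score is the conditional expectation of the original score (Le Cam and Yang, 1988).

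## 3. Results

### 3.1. Four regimes of temporal resolution

Put $\nu=nL^2$ and define the resolution

$$h_*=\begin{cases}
(\sigma^2/\nu)^{1/(2\beta+1)}, & \nu<\sigma^2 & \text{(I)},\\
1, & \sigma^2\le\nu\le\sigma & \text{(II)},\\
(\sigma/\nu)^{1/(2\beta+2)}, & \sigma<\nu<\sigma^{-2\beta-1} & \text{(III)},\\
\nu^{-1/(2\beta+1)}, & \nu\ge\sigma^{-2\beta-1} & \text{(IV)}.
\end{cases} \tag{6}$$

In regime I the resolution is longer than one ISI. In regime III it lies between the ISI and its jitter $\sigma$, and in regime IV it is below the jitter.

**Theorem 1.** *Under (A1) and (A2), for all $n\ge1$ and $L>0$,*
$$\mathcal R\gtrsim\min\{1,L^2h_*^{2\beta}\}. \tag{7}$$
*Under (A1) alone, the reverse inequality holds for every $n$ in regimes I, II and IV, and for $n\ge\sigma^{-3/2}$ in regime III. The same statements hold for the mean integrated square error per unit time on every sufficiently long interval.*

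Thus, for $n\ge\sigma^{-3/2}$, the minimax risk in regime III is of order $L^{2/(\beta+1)}(\sigma/n)^{\beta/(\beta+1)}$.

To compare this with the established approaches, put
$$h(T)=\min\{1,[(1+T)\nu]^{-1/(2\beta+1)}\},\qquad \mathcal R_T=\min\{1,L^2h(T)^{2\beta}\}.$$

**Theorem 2.** *Assume (A1) and (A2).*

*(a) An estimator that uses only the ISIs meeting $[-T,T]$, including their endpoints, has risk $\gtrsim\mathcal R_T$. The case $T=0$ covers all functions of the instantaneous ISIs.*

*(b) An estimator $\alpha+n^{-1}\sum_{i,k}g(S_{i,k})$, with nonrandom $\alpha$ and $g\in L^1\cap L^2$, has risk $\gtrsim\mathcal R_0$.*

*(c) There is $n_0=n_0(f)$ such that, for $n\ge n_0$ and all $L$, every estimator based on the pooled train has risk $\gtrsim\mathcal R_0$.*

Part (c) includes all bandwidths selected from the pooled data. For an example of the loss, take $\nu=1$ and $n\ge\sigma^{-3/2}$. Then $\mathcal R_0=L^2$, whereas $\mathcal R\asymp L^2\sigma^{\beta/(\beta+1)}$. The ratio is unbounded as firing becomes regular.

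### 3.2. Estimation from intervals and from counts

#### 3.2.1. A common form of the estimators

We construct from the data nonnegative functions $\psi_0,\dots,\psi_\ell$, together with numbers $d_p$ that approximate $\int\psi_p\lambda$. We then find the polynomial $P$ of degree at most $\ell$ satisfying

$$\int\psi_pP=d_p,\qquad p=0,\dots,\ell. \tag{8}$$

The estimate is $P(0)$ clipped to $[1/2,2]$, or 1 if the system is singular. Because of the clipping, an exceptional event adds at most a constant times its probability to the risk.

**Lemma 2.** *Fix $A\ge1$ and $h>0$. Suppose $\psi_p=\psi_p^\circ+\psi_p^\bullet$, where $\psi_p^\circ\ge0$ has integral in $[1/A,A]$ and support in an interval $J_p\subset[-Ah,Ah]$. Suppose the $J_p$ are at least $h/A$ apart. There is $\varepsilon_0(A,\ell)>0$ such that, if*
$$\int|\psi_p^\bullet(s)|(1+|s|/h)^{\ell+1}ds\le\varepsilon_0\quad\text{for all }p,$$
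*then Eq. (8) has a unique solution and*
$$|P(0)-\lambda(0)|\le C(A,\ell)\Big(Lh^\beta+\max_p\Big|d_p-\int\psi_p\lambda\Big|\Big).$$

*Proof.* Let $Q(s)=\sum_{r\le\ell}a_r(s/h)^r$. By the mean value theorem, $\int\psi_p^\circ Q=Q(x_p)\int\psi_p^\circ$ for some $x_p\in J_p$. Lagrange interpolation at these separated points gives $\max|a_r|\le C\max|\int\psi_p^\circ Q|$. For small $\varepsilon_0$, this implies $\max|a_r|\le2C\max|\int\psi_pQ|$, so the system is invertible.

Apply the last bound to $P$ minus the Taylor polynomial of $\lambda$ at 0. The Taylor remainder is at most $L|s|^\beta$. ∎

#### 3.2.2. Regimes I and II

For an integer $m\ge8$ take $h=m$, $d_p=1$ and

$$\psi_p(s)=\frac1{nm}\sum_i1\{S_{i,(2p+1)m}<s\le S_{i,(2p+2)m}\}. \tag{9}$$

Then $\int\psi_p\lambda$ is an average of $nm$ independent copies of $Y$. It has mean 1 and variance $\sigma^2/(nm)$.

Call trial $i$ good if $\zeta_i=\max_{1\le r\le2\ell+2}|U_{i,rm}-rm|/m$ is at most $1/4$. Let $\psi_p^\circ$ be the contribution of the good trials. In operational time it is supported in $[(2p+\frac34)m,(2p+\frac94)m]$. If at least half of the trials are good, its integral lies in $[1/8,3]$.

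Put $\varepsilon_i=(1+\zeta_i)^{\ell+2}1\{\zeta_i>1/4\}$, with average $\bar\varepsilon$. The fraction of bad trials and the integral involving $\psi_p^\bullet$ are both $O(\bar\varepsilon)$.

The operational length $\tilde Y_i=U_{i,1}-U_{i,0}$ has density $yf(y)$, and $|U_{i,1}-1|\le1+|\tilde Y_i-1|$. Hence $\zeta_i\le1/m+\zeta_i'$, where $E(\zeta_i')^k\lesssim\sigma^2/m$ for $k\ge2$. In a bad trial $\zeta_i'>1/8$, so $E\varepsilon_i+E\varepsilon_i^2\lesssim\sigma^2/m$.

Let $m$ be at least a sufficiently large constant $m_0$. By Chebyshev's inequality, Lemma 2 applies outside an event of probability $O(\sigma^2/(nm))$. The risk is therefore

$$\lesssim L^2m^{2\beta}+\frac{\sigma^2}{nm}. \tag{10}$$

The choice $m=\max\{m_0,\lceil h_*\rceil\}$ proves the upper bound in regimes I and II. It also covers the part of regime III where $h_*$ exceeds any fixed constant.

#### 3.2.3. The instantaneous ISI estimator

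Let $Y_i^*=S_{i,1}-S_{i,0}$. Eq. (49) of Kostal and Kovacova (2025) is the estimator

$$\hat\lambda=\frac{(n-1)\sigma^2+n}{\sum_iY_i^*}. \tag{11}$$

**Proposition 3.** *Under (A1) and for $\beta\le1$, this estimator, clipped to $[1/2,2]$, has risk $\lesssim L^2+\sigma^2/n$. If (A2) also holds, it is minimax up to a constant throughout regime II.*

*Proof.* Since $Y_i^*\le2\tilde Y_i$, we have $|\lambda(0)Y_i^*-\tilde Y_i|\le L(2\tilde Y_i)^{1+\beta}$. Moreover, $E\tilde Y_i=1+\sigma^2$ and $\operatorname{Var}\tilde Y_i\lesssim\sigma^2$. Hence $\|1/\hat\lambda-1/\lambda(0)\|_2\lesssim L+\sigma/\sqrt n$. Clipping followed by inversion is a Lipschitz map. Optimality follows from Eq. (7), proved in Section 3.4. ∎

#### 3.2.4. Regime IV

For $h\le1$ take $\psi_p=h^{-1}1_{[2ph,(2p+1)h]}$ and $d_p=n^{-1}\sum_{i,k}\psi_p(S_{i,k})$. Then $Ed_p=\int\psi_p\lambda$, and $\operatorname{Var}d_p\lesssim1/(nh)$ by Lemma 1(a). Lemma 2 gives risk $\lesssim L^2h^{2\beta}+1/(nh)$. Take $h=h_*$.

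### 3.3. Estimation from the firing order

#### 3.3.1. The estimator

Let $\dots<s_0\le0<s_1<\dots$ be the pooled spikes. Each $s_k$ begins an ISI of its own trial. Define

$$c_k=\text{the fraction of the other }n-1\text{ trials that are silent during this ISI}. \tag{12}$$

These numbers depend only on the order of the trial labels. Put $\kappa=E(Y-Y')_+$, where $Y'$ is an independent copy of $Y$. The bounded fourth moment and Hölder's inequality give $\kappa\asymp\sigma$.

The idea is as follows. A rise in $\lambda$ compresses the spikes without changing their order. An accidental clustering of the phases of the trials also compresses them, but it makes the trials overtake one another more often, which raises $c_k$. A cluster of width $h$ recurs in the following firing cycles, so its size can be measured repeatedly.

Fix a smooth probability density $w$ supported in $[-1,1]$, and set

$$\varphi^{(p)}(u)=\frac1hw\Big(\frac uh-5p\Big),\qquad K=\Big\lceil\frac h\sigma\Big\rceil,\qquad W^{(p)}(u)=\frac1K\sum_{j=0}^{K-1}\varphi^{(p)}(u-j).$$

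In Eq. (8) we use

$$\psi_p(s)=\varphi^{(p)}(k/n)\ \text{ for }s_k\le s<s_{k+1},\qquad d_p=2-\frac1{n\kappa}\sum_kW^{(p)}(k/n)\,c_k. \tag{13}$$

For $\beta\le1$ the estimator, before clipping, is simply

$$\hat\lambda=\frac{2-(n\kappa)^{-1}\sum_kW^{(0)}(k/n)\,c_k}{\sum_k\varphi^{(0)}(k/n)\,(s_{k+1}-s_k)}. \tag{14}$$

**Proposition 4.** *Assume (A1). There is a constant $h_1>0$ such that, for $\sigma\le h\le h_1$ and $n\ge\sigma^{-3/2}$, the estimator defined by Eq. (13) has risk*
$$\lesssim L^2h^{2\beta}+\frac{\sigma}{nh^2}.$$

The usual variance $1/(nh)$ is thus multiplied by $\sigma/h$. Taking $h=h_*$ completes the pointwise upper bounds of Theorem 1. The integrated upper bounds follow by translation invariance. The next two subsections prove the proposition.

#### 3.3.2. Fluctuations of the silent fraction

We work in operational time. Put
$$B_i(u)=N_i(0,u]-u,\qquad B=\frac1n\sum_iB_i,\qquad G(u)=u+B(u),\qquad B[g]=\int g\,dB.$$
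Note that $G(\Lambda(s_k))=k/n$.

Let $\mu_{ii'}$ put mass $1/\kappa$ at each spike of trial $i$ whose following ISI contains no spike of trial $i'$. The average over ordered pairs is
$$\mu=\frac1{n\kappa}\sum_kc_k\,\delta_{\Lambda(s_k)}.$$
The waiting time from a fixed instant to the next spike has density $P(Y>x)$. A trial is therefore silent on an interval of length $y$ with probability $E(Y-y)_+$, and $E\mu_{ii'}$ is Lebesgue measure.

Let $\pi(x)=P(Y-Y'>x)/\kappa$ for $x>0$. This is a probability density with mean $\sigma^2/(2\kappa)\lesssim\sigma$. Write $\tilde g(u)=\int g(u+x)\pi(x)\,dx$.

**Lemma 5.** *Assume (A1) and $n\ge\max\{2,\sigma^{-3/2}/2\}$. If $g$ is bounded and supported in an interval of length $1/\sigma$, then*
$$\Big\|\mu(g)-\int g-B[g]-B[\tilde g]\Big\|_2^2\lesssim\frac{\|g\|^2}n. \tag{15}$$
*If $g$ is supported in an interval of length 1, then also*
$$\operatorname{Var}\mu(g)\lesssim\|g\|^2/n. \tag{16}$$

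*Proof.* We apply Eq. (5) to $F_{12}=\mu_{12}(g)$. Its two projections have the form $\sum_kr(U_k,Y_k)$, with
$$r_1(u,y)=\frac{g(u)E(Y'-y)_+}\kappa,\qquad r_2(u,y)=\frac1\kappa\int_0^\infty g(u+x)P(Y'<y-x)\,dx .$$
Here $Er_1(u,Y)=g(u)$ and $Er_2(u,Y)=\tilde g(u)$. Both functions satisfy $\|r(\cdot,y)\|\le\|g\|E|y-Y'|/\kappa$. By Eq. (3), the projections equal $N(g)$ and $N(\tilde g)$ plus centred terms of variance $O(\|g\|^2)$.

To bound $EF_{12}^2$ we use Eq. (4) with $M=\kappa\mu_{12}$ and $R=1/\sigma$. Given a point of $M$ at 0, let $y<z$ be the next spikes of trials 1 and 2. Then $z-y$ has density $\pi$, and the trials continue from $y$ and $z$ as independent renewal sequences. By Lemma 1(a), trial 1 has on average $O(1)$ spikes in $[y,z]$.

Every other point of $M$ in $(0,R]$ begins an ISI contained in some ISI $(v,v+Y'')$ of trial 2, where $v=z+\tau_r$. Condition on $y$ and on trial 2. The mean number of such points for this $r$ is at most
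$$E_{Y'}\,\mathcal U\big((v-y,\,v-y+Y''-Y')\cap[0,R]\big)\lesssim\frac{1+|Y''-1|/\sigma}{\sqrt{1+\tau_r}}\,1\{\tau_r\le R\},$$
by Lemma 1(b). Since $Y''$ is independent of $\tau_r$, summing over $r$ with Lemma 1(a) gives $E^0M(0,R]\lesssim\sqrt R$.

Hence $EF_{12}^2\lesssim\sigma^{-3/2}\|g\|^2\lesssim n\|g\|^2$, which proves Eq. (15). Minkowski's inequality and stationarity give $\|B[\tilde g]\|_2\le\|B[g]\|_2$. Eq. (16) now follows from Lemma 1(a). ∎

#### 3.3.3. Proof of Proposition 4

Take $h_1\le1/(20\ell+8)$. Fix $p$ and drop it from the notation. Put
$$\varphi_j=\varphi(\cdot-j),\qquad I_j=j+[(5p-2)h,(5p+2)h],\qquad \eta^2=\frac\sigma{nh^2}.$$
Then
$$D:=\int\psi\lambda=\int\varphi(G(u))\,du,\qquad d=2-\mu(W\circ G).$$
Neither quantity involves $\lambda$. We show that $d-D$ has root mean square $O(\eta)$ outside an event of probability $O(\eta^2)$.

The hypotheses give
$$K\le2h/\sigma\le1/\sigma\le n,\qquad \sigma\sqrt K\le2h,\qquad nh\ge n\sigma\ge n^{1/3}.$$
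Consequently $\delta=n^{1/12}\sqrt{h/n}$ satisfies

$$\frac\delta h\le n^{-1/12},\qquad \frac{\delta^2}{h^2}=\frac{n^{1/6}}{nh}\le\eta. \tag{17}$$

*Step 1: a good event.* For $u\in I_j$ and $0\le j<K$, Lemma 1(c) gives $E|B_i(u)|^k\lesssim h$. Since $nh\ge1$, Rosenthal's inequality gives $E|B(u)|^k\lesssim(h/n)^{k/2}$.

Let $\mathcal E$ be the event that $|B|\le\delta$ and $\max_i|B_i|\le n^{1/6}$ on all these intervals. Cover the intervals by a grid of mesh at most $1/n$, with $O(n^2)$ points. Counts are monotone, so each supremum exceeds the maximum over the grid by at most $1/n$. Markov's inequality of a sufficiently high fixed order and a union bound give $P(\mathcal E^c)\lesssim n^{-2}\le\eta^2$.

*Step 2: linearization.* On $\mathcal E$, the function $\varphi_j\circ G$ vanishes outside $I_j$, because $G$ is monotone and $\delta\le h$. By Taylor's formula and Eq. (17),
$$\varphi_j\circ G=\varphi_j+\varphi_j'B+O(\eta/h)1_{I_j}.$$
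Integration by parts gives $\int\varphi_j'B\,du=-B[\varphi_j]$. Therefore, on $\mathcal E$,

$$D=1-B[\varphi]+O(\eta), \tag{18}$$

$$\mu(\varphi_j\circ G)=\mu(\varphi_j)-B[\varphi_j]+T_j+O\big(\eta\,\mu(I_j)/h\big), \tag{19}$$

where $T_j=\int\varphi_j'B\,(d\mu-du)$. By Eq. (16), $\|\mu(I_j)\|_2\lesssim h$.

*Step 3: the product term.* The variable $T_j$ is the average of $\int\varphi_j'B_l\,(d\mu_{ii'}-du)$ over all $l$ and all $i\ne i'$. On $\mathcal E$, the terms with $l\in\{i,i'\}$ contribute
$$O\big(n^{-1}h^{-2}n^{1/6}(\mu(I_j)+h)\big),$$
which has root mean square $O(\eta)$ by Eq. (17).

For the other terms we use the usual decoupling by splitting the sample. Let $\Gamma$ range over the sets of $\lfloor n/2\rfloor$ trials. Form $B^\Gamma$ from the trials in $\Gamma$, and $\mu^{\Gamma^c}$ from the rest. By symmetry, the average over distinct triples $(l,i,i')$ equals the average over $\Gamma$ of
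$$\int\varphi_j'B^\Gamma\,(d\mu^{\Gamma^c}-du).$$
Condition on the trials in $\Gamma$ and apply Eq. (16). The second moment of this integral is
$$\lesssim n^{-1}E\|\varphi_j'B^\Gamma\|^2\lesssim(nh)^{-2}\le\eta^2.$$
Hence $\|T_j1_{\mathcal E}\|_2\lesssim\eta$.

*Step 4: averaging over cycles.* The support of $W$ has length at most $K\le1/\sigma$, and $\|W\|^2/n\lesssim1/(nhK)\le\eta^2$. Eq. (15) thus applies with error $O(\eta)$. Moreover,
$$\tilde W-W=\int\pi(x)\int_0^xW'(\cdot+y)\,dy\,dx .$$
Minkowski's inequality, stationarity and Lemma 1(a) give
$$\|B[\tilde W-W]\|_2\lesssim\sigma\|B[\varphi']\|_2\lesssim\sigma(nh^3)^{-1/2}\le\eta .$$
So $\mu(W)=1+2B[W]$ up to an error of root mean square $O(\eta)$. Averaging Eq. (19) over $j$ yields

$$\|(d-1+B[W])1_{\mathcal E}\|_2\lesssim\eta. \tag{20}$$

*Step 5: persistence of the fluctuation.* Let $Q(x)=\int\varphi(u)\varphi(u+x)\,du$. This function is nonnegative, vanishes for $|x|\ge1/2$, and satisfies
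$$\|\varphi\|^2-\tfrac12x^2\|\varphi'\|^2\le Q(x)\le\|\varphi\|^2.$$
With $\tau_{-r}=-\tau_r$, Campbell's formula gives
$$\gamma_j:=E[N(\varphi)N(\varphi_j)]=\sum_{r\in\mathbb Z}EQ(\tau_r-j).$$
Keeping only $r=j$ shows that $\gamma_j\ge\|\varphi\|^2-j\sigma^2\|\varphi'\|^2/2$. Since $P(\tau_r\le1/2)\le(4\sigma^2)^r$ for $r\ge1$, we also have $\gamma_0\le(1+O(\sigma^2))\|\varphi\|^2$. For $j<K$ it follows that
$$\|B[\varphi_j]-B[\varphi]\|_2^2=\frac{2(\gamma_0-\gamma_j)}n\lesssim\frac{K\sigma^2}{nh^3}\lesssim\eta^2 .$$
Hence $\|B[W]-B[\varphi]\|_2\lesssim\eta$. Together with Eqs. (18) and (20), this gives $\|(d-D)1_{\mathcal E}\|_2\lesssim\eta$.

*Step 6: conclusion.* Intersect the events $\mathcal E$ over $p=0,\dots,\ell$. On this intersection, the $\psi_p$ are supported in intervals that lie within $O(h)$ of the origin and are at least $h/2$ apart. Also
$$|D-1|\lesssim\delta/h\le n^{-1/12}\le h_1^{1/8}.$$
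For small $h_1$ we therefore have $\int\psi_p\in[1/4,4]$. Lemma 2 with $\psi_p^\bullet=0$ completes the proof. ∎

### 3.4. Limits on all estimators

#### 3.4.1. An information inequality for fast modulation

Write $\Delta H=H(\cdot+1)-H$. For one trial, let $\mathrm{KL}_T$ be the divergence of the law under $\lambda=1$ from the law under $\lambda=1+H'$, when only the ISIs meeting $[-T,T]$ are observed.

**Lemma 6.** *Assume (A1) and (A2), and let $H$ be smooth with $|H'|\le1/2$. If $H$ has compact support, then*
$$\mathrm{KL}_\infty\lesssim\|H'\|^2+\sigma^{-2}\|\Delta H\|^2. \tag{21}$$
*If $H$ has period 1, then $\mathrm{KL}_T\lesssim(1+T)\int_0^1H'^2$.*

The large factor $\sigma^{-2}$ therefore applies only to the average of the modulation over one ISI.

*Proof.* The observed spikes $x_0\le-T<x_1<\dots<x_m\le T<x_{m+1}$ have density

$$\prod_{k=0}^{m+1}\lambda(x_k)\prod_{k=0}^mf\big(\Lambda(x_{k+1})-\Lambda(x_k)\big). \tag{22}$$

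We bound $\mathrm{KL}_T$ by the sum of the divergences for $H$ and $-H$. In this sum the first-order terms cancel. Use $-\log(1-H'^2)\le2H'^2$ and
$$V(y+z)+V(y-z)-2V(y)\le\frac{q(y)z^2}{\sigma^2y^2},\qquad|z|\le y/2 .$$
Campbell's formula then gives
$$\mathrm{KL}_T\le E\int_{-T-Y}^T\Big[2H'(u)^2+2H'(u+Y)^2+\frac{q(Y)\big(H(u+Y)-H(u)\big)^2}{\sigma^2Y^2}\Big]du .$$

Next, with norms taken over the line or over one period as appropriate,
$$\|H(\cdot+y)-H\|/y\le2\|\Delta H\|+2|y-1|\,\|H'\| .$$
For $y\ge1/2$ this follows from the triangle inequality. For $y<1/2$ the left side is at most $\|H'\|$.

By Cauchy–Schwarz, $E[(1+Y)q(Y)(1+\xi^2)]\lesssim1$. Letting $T\to\infty$ proves Eq. (21). In the periodic case $\Delta H=0$, and the integral covers at most $2T+Y+1$ periods. ∎

#### 3.4.2. The least favourable rates

Fix a smooth function $b$ supported in $(-1/2,1/2)$, with $b(0)=0$ and $b'(0)=1$. Put $a=c\min\{1,Lh^\beta\}$ with a small constant $c$, and define

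$$H(u)=ah\sum_{j\in\mathbb Z}\Big(1-\frac{|j|}K\Big)_+b\Big(\frac{u-j}h\Big), \tag{23}$$

where $K$ is a positive integer and $K=1$ if $h>1$. This is a comb whose teeth are one ISI apart. The teeth are disjoint, so the Hölder constant of $H'$ in Eq. (2) is $O(ah^{-\beta})$. Hence $1+H'\in\mathcal H$. Also $H'(0)=a$ and

$$\|H'\|^2\asymp a^2hK,\qquad\|H''\|^2\lesssim a^2K/h,\qquad\|\Delta H\|^2\lesssim a^2h^3/K. \tag{24}$$

Take $h=h_*$. In regime I, $K=1$ and $\|\Delta H\|\le\|H'\|$, so Eq. (21) gives
$$n\,\mathrm{KL}_\infty\lesssim\nu h^{2\beta+1}/\sigma^2=1.$$
In the other regimes take $K=\lceil h/\sigma\rceil$. Then, by Eq. (6),
$$n\,\mathrm{KL}_\infty\lesssim\nu h^{2\beta+1}(1+h/\sigma)\lesssim1 .$$
The two-point method proves Eq. (7).

For the integrated error, an interval of large length $T$ holds $\gtrsim T/(hK)$ translates $H_r$ of $H$ with disjoint supports. When $h\le1$, we obtain them by interleaving $\lfloor1/h\rfloor$ combs in each block of length $2K+1$. Put $\Lambda_\theta=\mathrm{id}+\sum_r\theta_rH_r$ with $\theta_r\in\{0,1\}$. All these rates lie in $\mathcal H$.

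Switching on bit $r$ replaces $\Lambda_\theta$ by $(\mathrm{id}+H_r)\circ\Lambda_\theta$. Applying the bijection $\Lambda_\theta$ to the spikes shows that neighbouring hypotheses have the divergence just bounded. Each wrong bit costs $\gtrsim a^2hK$ in integrated square error. Assouad's lemma gives an error $\gtrsim a^2$ per unit time, which completes the proof of Theorem 1. ∎

For Theorem 2(a), take $h=h(T)$ and the periodic comb $H(u)=ah\sum_jb((u-j)/h)$. Lemma 6 gives $n\,\mathrm{KL}_T\lesssim(1+T)\nu h^{2\beta+1}\le1$, and the two-point method applies. ∎

### 3.5. The cost of pooling

#### 3.5.1. Linear estimators

We prove Theorem 2(b). Let the risk be $r^2$. Put $h=h(0)$ and $\Omega=6\pi/h$, with $a$ as above. The rates $1\pm a\cos\omega t$ belong to $\mathcal H$ for $|\omega|\le\Omega$. Comparing the two biases gives
$$a\,|1-\operatorname{Re}\hat g(\omega)|\le r,$$
where $\hat g$ is the Fourier transform. So either $r\ge a/2$, which suffices, or $|\hat g|\ge1/2$ on $[-\Omega,\Omega]$.

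In the second case, let $g_0\ge0$ be the Fejér kernel with $\hat g_0(\omega)=(1-|\omega|/\Omega)_+$. The variance of $N(g)$ is the integral of $|\hat g|^2$ against a nonnegative measure, the Bartlett spectrum (Daley and Vere-Jones, 2003, Section 8.2). Since $|\hat g_0|\le2|\hat g|$,
$$4\operatorname{Var}N(g)\ge\operatorname{Var}N(g_0)\ge\|g_0\|^2-1=2/h-1\ge1/h .$$
The second inequality keeps only the diagonal terms of $N(g_0)^2$. The variance of the estimator at $\lambda=1$ now gives $r^2\ge1/(4nh)\ge L^2h^{2\beta}/4$. ∎

#### 3.5.2. Arbitrary functions of the pooled train

We prove Theorem 2(c). If $\sigma>1/4$ or $h(0)<\sigma$, then $h(0)\lesssim h_*$ and Eq. (7) suffices. Otherwise choose a power of two $h\in(h(0)/2,h(0)]$. For a given $f$, only finitely many such $h$ occur. Take the comb in Eq. (23) with the greater length $K=\lceil h^2/\sigma^2\rceil\asymp h^2/\sigma^2$.

*Step 1: reduction to Fisher information.* Let $\Lambda_\varepsilon$ be the flow defined by $\partial_\varepsilon\Lambda_\varepsilon=H\circ\Lambda_\varepsilon$ and $\Lambda_0=\mathrm{id}$. On each tooth, $\Lambda_1$ is a rescaled copy of the flow of $b$ run for a time at most $a$. Hence $\Lambda_1'\in\mathcal H$ for small $c$, and $\Lambda_1'(0)=e^a$.

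If $(-T,T)$ contains the support of $H$, the likelihood ratios of the whole trains are those of Eq. (22). The score of one trial at $\varepsilon=0$ is $\sum_kr(U_k,Y_k)$, where
$$r(u,y)=H'(u+y)-V'(y)\big(H(u+y)-H(u)\big).$$
The product $fr$ is the $y$-derivative of $f(y)(H(u+y)-H(u))$. It is integrable by (A2), and $yf(y)\to0$ along sequences tending to 0 and to $\infty$. Thus $Er(u,Y)=0$, and the information is finite by Eq. (3).

The map $\Lambda_\varepsilon$ carries the law with parameter $\varepsilon+\varepsilon'$ to the law with parameter $\varepsilon'$, and it commutes with pooling. The information is therefore constant in $\varepsilon$, so Section 2.4 applies. Let $J$ be the information in the pooled train. Dividing $[0,1]$ into small equal steps shows that the pooled laws at 0 and 1 have Hellinger distance $O(\sqrt J)$. Since $na^2h\le c^2$, it suffices to prove

$$J\lesssim na^2h\qquad\text{for }n\ge n_0(f). \tag{25}$$

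*Step 2: statistics erased by pooling.* Let $\Psi(x,z)$ be a $C^2$ function with compact support in $\{z-x\ge1/4\}$. For a function $\Theta(x,z)$ write
$$X(\Theta)=\sum_{i,k}\frac{\Theta(U_{i,k},U_{i,k+1})}{f(U_{i,k+1}-U_{i,k})}.$$
We claim that, as $n\to\infty$,

$$\big\|E\big(X(\partial_x\partial_z\Psi)\mid\text{pooled train}\big)\big\|_2=o(\sqrt n). \tag{26}$$

Let $\rho$ be the uniform density on $(0,\theta)$, where $\theta<1/10$. Put
$$A(x,z,x',z')=\rho(x'-x)\big[\Psi(x,z)\rho(z'-z)-\Psi(x,z')\rho(z-z')\big].$$
Let $F_{12}$ be the sum of $A/[f(z-x)f(z'-x')]$ over all ISIs $(x,z)$ of trial 1 and $(x',z')$ of trial 2. The summand is bounded and compactly supported, so $EF_{12}^2<\infty$.

On the support of $A$, both $z$ and $z'$ exceed both $x$ and $x'$. Given the two ISIs, $N_1+N_2$ consists of four independent renewal sequences. Two run backward from $x,x'$ and two run forward from $z,z'$. The law of their union is unchanged when $z$ and $z'$ are exchanged, whereas $A$ changes sign.

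In Campbell's formula the two factors $f$ cancel. Hence $E(F_{12}Z)=0$ for every bounded function $Z$ of $N_1+N_2$. The other trials are independent of this pair, so every $F_{ii'}$ has conditional mean zero given the pooled train.

The two marginals of $A$ add up to
$$\Theta_\theta(x,z)=E\big[\Psi(x,z)-\Psi(x-e,z)-\Psi(x,z-e')+\Psi(x-e,z-e')\big],$$
where $e,e'$ are independent with density $\rho$. By Eq. (5), $X(\Theta_\theta)$ differs from $(n-1)^{-1}\sum_{i\ne i'}F_{ii'}$ by a variable of second moment at most $4EF_{12}^2$. Its conditional mean is therefore bounded in $L^2$, uniformly in $n$.

As $\theta\to0$, we have $4\theta^{-2}\Theta_\theta\to\partial_x\partial_z\Psi$ uniformly, with supports in a fixed compact subset of $\{z>x\}$. Both functions have integral zero. Hence $X(4\theta^{-2}\Theta_\theta-\partial_x\partial_z\Psi)$ is a sum of $n$ independent centred terms whose common variance tends to zero with $\theta$. Letting first $n\to\infty$ and then $\theta\to0$ proves Eq. (26).

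*Step 3: most of the score is erased.* Choose a smooth cutoff $0\le\chi\le1$ that equals 1 on $[1/2,3/2]$ and is supported in $[1/4,2]$. Define a compactly supported function $\Phi$ by
$$\Phi'(y)=\chi(y)f(y)(y-1-y_0),\qquad y_0=\frac{E[\chi(Y)(Y-1)]}{E\chi(Y)}=O(\sigma^2).$$
Put $g=H'(\cdot+1)$ and $\Psi(x,z)=-g(x)\Phi(z-x)$. The contribution of one trial to $X(\partial_x\partial_z\Psi)$ is $\sum_kr_0(U_k,Y_k)$, where
$$r_0(u,y)=\frac{g(u)\Phi''(y)-g'(u)\Phi'(y)}{f(y)},\qquad Er_0(u,Y)=0.$$

For $|y-1|\le1/2$, direct subtraction gives
$$\begin{aligned}r-r_0={}&H'(u+y)-g(u)+(y-1-y_0)g'(u)\\&-V'(y)\big[\Delta H(u)+H(u+y)-H(u+1)-(y-1-y_0)g(u)\big].\end{aligned}$$
By Taylor's formula, its norm in $u$ is
$$\lesssim(|y-1|+\sigma^2)\|H''\|+|V'(y)|\big(\|\Delta H\|+(y-1)^2\|H''\|+\sigma^2\|H'\|\big).$$

For $|y-1|>1/2$ we use $\|r\|+\|r_0\|\lesssim(1+y|V'(y)|)\|H'\|+\|H''\|$. This range has probability $O(\sigma^8)$. Cauchy–Schwarz, (A2) and Eq. (24) now give
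$$E\|(r-r_0)(\cdot,Y)\|^2\lesssim\sigma^2\big(\|H'\|^2+\|H''\|^2\big)+\sigma^{-2}\|\Delta H\|^2\lesssim a^2h .$$

By Eq. (3), the total score is $X(\partial_x\partial_z\Psi)$ plus a term of second moment $O(na^2h)$. Conditioning does not increase second moments. Since $\Psi$ is proportional to $a$, Eq. (26) gives $J\lesssim na^2h+a^2o(n)$. The $o(n)$ term is uniform in $L$, because only finitely many $h$ occur. This proves Eq. (25) and completes Theorem 2. ∎

## 4. Discussion and conclusions

Theorem 1 leaves the risk undetermined in regime III when $n<\sigma^{-3/2}$. We do not claim that this threshold is sharp, but some restriction is necessary. To see this, take a single tooth of width $h=1/(2n)$ in Eq. (23). With probability at least $1/2$ it contains no spike, and the data are then unchanged. Hence $\mathcal R\gtrsim\min\{1,L^2n^{-2\beta}\}$. For $n=L=1$ this bound stays positive as $\sigma\to0$, while the right side of Eq. (7) tends to zero.

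There are other limitations. The tuning of the estimators uses $\beta$, $L$ and $\sigma$, Eq. (13) also uses $\kappa$, and we have not optimized the constants. The number $n_0(f)$ is not explicit, so the loss in Theorem 2(c) concerns weak modulations recorded in many trials. The gain from the firing order relies on Eq. (1), in which the whole ISI distribution scales with the rate. A refractory period fixed in real time lies outside this model.

Within the model we draw the following conclusions.

i) One ISI is the optimal resolution throughout $\sigma^2\le nL^2\le\sigma$. Across this range, multiplying the number of trials by $1/\sigma$ improves the best possible error only by a constant factor. For $\beta\le1$, the instantaneous-ISI estimator attains that error without a bandwidth.

ii) Regular firing remains useful below the scale of one ISI. For $n\ge\sigma^{-3/2}$ it reduces the stochastic error at a resolution $h\in(\sigma,1)$ from order $1/(nh)$ to $\sigma/(nh^2)$. The benefit ends at the jitter $\sigma$.

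iii) Fine resolution needs a long record. By Theorem 2(a), attaining the optimal error in regime III with a small $h_*$ and $L^2h_*^{2\beta}$ small requires observations extending over $\gtrsim h_*/\sigma$ ISIs. This is the number of cycles used in Eq. (13).

iv) Some jitter is better than none. For a perfect pacemaker with uniform phase and a periodic comb, each trial reduces to one phase with density $1+H'$. The divergence is $O(a^2h)$ per trial, so the risk is $\gtrsim\mathcal R_0$. At $nL^2=1$, both a pacemaker and a Poisson neuron thus have risk $\gtrsim L^2$. A gamma neuron with $n^{-2/3}\le\sigma\ll1$ has the much smaller risk of order $L^2\sigma^{\beta/(\beta+1)}$.

v) The firing order has the same distribution for every rate, yet discarding it can increase the error of rate estimation by an arbitrarily large factor. Even when the signal is carried by the rate alone, its optimal readout can depend on the relative timing of spikes across trials.

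## References

Adam, K., Scholefield, A., Vetterli, M., 2020. Sampling and reconstruction of bandlimited signals with multi-channel time encoding. IEEE Trans. Signal Process. 68, 1105–1119.

Ahmadi, N., Constandinou, T.G., Bouganis, C.-S., 2018. Estimation of neuronal firing rate using Bayesian adaptive kernel smoother (BAKS). PLoS ONE 13, e0206794.

Barbieri, R., Quirk, M.C., Frank, L.M., Wilson, M.A., Brown, E.N., 2001. Construction and analysis of non-Poisson stimulus-response models of neural spiking activity. J. Neurosci. Methods 105, 25–37.

Berman, M., 1981. Inhomogeneous and modulated gamma processes. Biometrika 68, 143–152.

Daley, D.J., Vere-Jones, D., 2003. An Introduction to the Theory of Point Processes, Vol. I, 2nd ed. Springer.

Gámiz, M.L., Lindqvist, B.H., 2016. Nonparametric estimation in trend-renewal processes. Reliab. Eng. Syst. Saf. 145, 38–46.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Stat. 19, 293–325.

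Knight, B.W., 1972. Dynamics of encoding in a population of neurons. J. Gen. Physiol. 59, 734–766.

Kostal, L., Kovacova, K., 2025. Estimation of firing rate from instantaneous interspike intervals. Neurosci. Res. 215, 27–36.

Koyama, S., Kostal, L., 2014. The effect of interspike interval statistics on the information gain under the rate coding hypothesis. Math. Biosci. Eng. 11, 63–80.

Kutoyants, Y.A., 1998. Statistical Inference for Spatial Poisson Processes. Springer.

Le Cam, L., Yang, G.L., 1988. On the preservation of local asymptotic normality under information loss. Ann. Stat. 16, 483–520.

Nurgalieva, N., Silva, R., Renner, R., 2024. Tomography of clock signals using the simplest possible reference. arXiv:2406.12973.

Reynaud-Bouret, P., 2003. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. Probab. Theory Relat. Fields 126, 103–153.

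Shimazaki, H., Shinomoto, S., 2010. Kernel bandwidth optimization in spike rate estimation. J. Comput. Neurosci. 29, 171–182.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.
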